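# Lariats That Never Unravel: Nested Paths of Variationally Penalized Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalar fused lasso, two neighbors that fuse remain fused as the penalty grows. We ask which other variational penalties have this property. We answer the question for all nonnegative convex penalties on vectors that vanish at the origin, and all convolution filters that annihilate constants. Apart from degenerate cases, the shifts of the filter must have nonpositive inner products, and the penalty must be the support function of a polyhedron with no obtuse dihedral angle. The only such norms are weighted $\ell_1$ norms in an orthonormal basis. There are, however, asymmetric examples that couple all coordinates. Their solution paths have linearly many knots, and we follow the entire path to accuracy $\epsilon$ in $O(n\log^2 n\,\log(n/\epsilon))$ operations. In contrast, the path of the $\ell_\infty$ penalty can visit $2^{\Omega(n)}$ segmentations in dimension three.

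## 1 Introduction

Consider two ways of segmenting a sequence of vectors $y_1,\dots,y_n\in\mathbb R^d$,

$$
\begin{aligned}
(\text{Max Norm})\qquad&\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_i\|x_{i+1}-x_i\|_\infty\\
(\text{Simplex})\qquad&\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_i g_\triangle(x_{i+1}-x_i),
\end{aligned}
$$

where $g_\triangle(z)=(d+1)\max(0,z_1,\dots,z_d)-\sum_j z_j$. Both penalties are polyhedral, treat all coordinates alike, and reduce to the fused lasso when $d=1$. Yet as $\lambda$ grows, the change points of the first problem can vanish and return exponentially often. Those of the second never return, so its segmentations form a tree.

Both problems are instances of the objectives studied by Mo, Shalev-Shwartz and Shártov [1]. Their *Untangled Lariat* extends the fused lasso to general convex penalties, to convolution filters, and to vector inputs. We combine the three extensions and let

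$$
x(\lambda)=\arg\min_x\ \tfrac12\|x-y\|^2+\lambda\sum_{i=1}^{N}g\big((Dx)_i\big),\qquad (Dx)_i=\sum_{m=0}^k\ell_m\,x_{i+k-m},\tag{1}
$$

with $N=n-k$ and $x(0)=y$. Throughout, $g:\mathbb R^d\to[0,\infty]$ is closed and convex with $g(0)=0$. The filter satisfies $\ell_0\ell_k\ne0$ and $\sum_m\ell_m=0$.

Write $z(\lambda)=Dx(\lambda)$, and call position $i$ *fused* when $z_i(\lambda)=0$. The pair $(\ell,g)$ is **nested** if, for every $n$ and $y$, a position that is fused at some $\lambda\ge0$ is fused at all larger values. Which pairs are nested?

The answer consists of two conditions on angles. Let $r_m=\sum_s\ell_s\ell_{s+m}$ be the autocorrelation of the filter. Call a polyhedron **non-obtuse** if it has the form

$$
P=\{u:\nu_j\cdot u\le h_j\ \ \forall j\},\qquad \|\nu_j\|=1,\quad h_j\ge0,\quad \nu_j\cdot\nu_l\le0\ \ (j\ne l).
$$

Let $\sigma_P(z)=\sup_{u\in P}u\cdot z$, and let $\iota_K$ be $0$ on $K$ and $\infty$ elsewhere. We exclude the case where $g$ is the indicator of a linear subspace, which is trivially nested for every filter.

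**Theorem 1.** *The pair $(\ell,g)$ is nested if and only if*

*(i) $r_m\le0$ for all $m\neq0$, and*

*(ii) $g(z)=\sigma_P(z')+\iota_K(z'')$ for an orthogonal splitting $z=(z',z'')\in V\oplus V^\perp$, a non-obtuse polyhedron $P\subseteq V$, and a closed convex cone $K\subseteq V^\perp$.*

The cone term is inert, as $\lambda\iota_K$ is the same for all $\lambda>0$. The penalty $g_\triangle$ is $\sigma_P$ for the non-obtuse simplex $\{u:u_j\ge-1,\ \sum_ju_j\le1\}$. Such penalties do not separate into scalar problems, but their paths can be followed efficiently.

**Theorem 2.** *Fix a filter satisfying (i), and let $g=\sigma_P$ for a bounded non-obtuse $P\subset\mathbb R^d$.*

*(a) The path is piecewise linear with at most $dN$ knots, and each $g(z_i(\lambda))$ is nonincreasing. The path can be computed exactly in $O(n^2)$ arithmetic operations.*

*(b) For any $\epsilon>0$, a deterministic algorithm computes the exact path of an input $\tilde y$ with $\|\tilde y-y\|\le\epsilon$ in $O\big(n\log^2n\,\log(2+n\|y\|/\epsilon)\big)$ arithmetic operations. The output has size $O(n)$. For any $\lambda$, it yields in $O(n)$ operations a point within $\epsilon$ of $x(\lambda)$.*

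**Theorem 3.** *For first differences, $g=\|\cdot\|_\infty$, $d\ge3$ and $n\geq 10$, there is an input whose path visits at least $2^{\lfloor (n-6)/4\rfloor}$ different sets of change points.*

Nestedness of the scalar fused lasso is due to Friedman et al. [2] and underlies the path algorithms of [3, 4]. See [5] for a continuous version. The closest precursor of our work is the boundary lemma of Tibshirani and Taylor [6], which gives nestedness for $\|Dx\|_1$ when $DD^\top$ is diagonally dominant. Section 2 extends the mechanism of that lemma from intervals to non-obtuse polyhedra. Bach [7] gives a sufficient condition for submodular penalties. The agreement of regularization paths with gradient flows is studied in [8, 9, 10].

For vectors, Bleakley and Vert [11] note that fast scalar algorithms rely on a monotonicity that the group fused lasso lacks, and they follow an approximate path. Chiquet et al. [12] prove that no $\ell_q$ norm splits a cluster when *all pairs* of points are penalized equally. Theorem 1 shows that sequences are far more restrictive. Interior point methods for small treewidth [13] run in nearly linear time, but treat one value of $\lambda$. Exponential paths for designed lasso and support vector instances appear in [14, 15]. We know of no earlier characterization of nested vector penalties on sequences, and of no nearly linear path algorithm for a non-separable one.

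## 2 Multiplier Following

We begin with notation used throughout. The matrix $D$ is onto, so $M=DD^\top$ is positive definite. Its entries are $M_{ij}=r_{i-j}$, and it acts on sequences of vectors coordinatewise. Since $\sum_mr_m=(\sum_m\ell_m)^2=0$, the weights $w_m=-r_m/r_0$, $m\ne0$, sum to one. Extending sequences by zero outside $[N]$, we have

$$
(M\alpha)_i=r_0(\alpha_i-\bar\alpha_i),\qquad \bar\alpha_i=\sum_{m\ne0}w_m\alpha_{i+m}.\tag{2}
$$

For $\lambda>0$, a sequence $x$ solves (1) if and only if $x=y-\lambda D^\top\alpha$ with $\alpha_i\in\partial g((Dx)_i)$ for all $i$.

In the rest of this section we assume (i) and (ii), and prove nestedness together with Theorem 2(a). Now $g=\sigma_B$ for a closed convex set $B\ni0$. Since $w\ge0$, we have $\bar\alpha_i\in B$ whenever all entries of $\alpha$ lie in $B$.

First, ties in the input persist (compare [16]). If $(Dy)_i=0$, then $z_i(\lambda)=\lambda r_0(\bar\alpha_i-\alpha_i)$. The point $\alpha_i$ maximizes $u\mapsto z_i\cdot u$ over $B$, so $\|z_i\|^2\le0$.

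It remains to treat $\lambda>0$. The problem separates over $V$ and $V^\perp$, and the second part does not depend on $\lambda$. We may thus take $g=\sigma_P$. With $u=\lambda\alpha$ and $b=Dy$, the optimality conditions become

$$
z_i=(b-Mu)_i=\sum_j\mu_{ij}\nu_j,\qquad \mu_{ij}\ge0,\qquad \nu_j\cdot u_i\le\lambda h_j\ \text{ with equality if }\mu_{ij}>0 .\tag{3}
$$

The angles enter through the following fact. Let $\{\nu_j\}_{j\in J}$ be linearly independent, and let $E_J=\{u:\nu_j\cdot u=h_j\ \forall j\in J\}$.

**Lemma 4.** *The orthogonal projection of any $p\in P$ onto $E_J$ lies in $P$. It equals $p+\sum_{j\in J}\theta_j\nu_j$ with $\theta\ge0$.*

*Proof.* The vector $\theta$ solves $\Gamma\theta=(h_j-\nu_j\cdot p)_{j\in J}\ge0$, where $\Gamma$ is the Gram matrix of the normals. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\theta\ge0$. For $l\notin J$, adding $\sum_j\theta_j\nu_j$ cannot increase the inner product with $\nu_l$. ∎

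We next lift this fact to sequences.

**Lemma 5.** *Let each of $J_1,\dots,J_N$ index linearly independent normals. The linear system*

$$
(M\beta)_i=\sum_{j\in J_i}\kappa_{ij}\nu_j,\qquad\beta_i\in E_{J_i}\qquad(i\in[N])\tag{4}
$$

*has a unique solution. It satisfies $\beta_i\in P$ and $\kappa_{ij}\ge0$.*

*Proof.* Uniqueness follows from $M\succ0$ and independence. Let $\beta$ minimize $\beta^\top M\beta$ over $\prod_i(P\cap E_{J_i})$, which is nonempty by Lemma 4. By (2), $\beta_i$ is the point of $P\cap E_{J_i}$ closest to $\bar\beta_i\in P$. By Lemma 4 it is the projection of $\bar\beta_i$ onto $E_{J_i}$. Hence $(M\beta)_i=r_0(\beta_i-\bar\beta_i)$ is a nonnegative combination of the normals in $J_i$. ∎

We can now follow the path. At $\lambda=0$, system (3) has a solution, since it expresses optimality for minimizing $\frac12u^\top Mu-b^\top u$ subject to $\nu_j\cdot u_i\le0$. By Carathéodory's theorem we may assume that the supports $J_i=\{j:\mu_{ij}>0\}$ index independent normals. When $P$ is bounded, this solution has $u=0$.

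Solve (4) and increase $\lambda$ while moving with

$$
\dot u=\beta,\qquad\dot\mu=-\kappa .
$$

When a multiplier reaches zero, remove it from its support and solve (4) again. The equalities in (3) are preserved by (4). The inequalities are preserved because $\beta_i\in P$. The procedure therefore traces $x(\lambda)$ for all $\lambda>0$.

The supports only shrink, and by independence $z_i=0$ exactly when $J_i$ is empty. Hence $(\ell,g)$ is nested. There are at most $dN$ removals, and $g(z_i)=\sum_j\mu_{ij}h_j$ is nonincreasing. Each instance of (4) is banded and takes $O(n)$ operations, which completes the proof of Theorem 2(a).

## 3 Necessity of the Angle Conditions

In this section $(\ell,g)$ is nested, and $B=\partial g(0)$. This set is closed, convex, and contains the origin.

### 3.1 Homogeneity and the Filter

Take $N=2k+1$ and $i=k+1$. At each position $j\neq i$ choose any pair with $\alpha_j\in\partial g(z_j)$. This determines $\bar\alpha_i$. Let $z_i$ be the proximal point of $r_0g$ at $r_0\bar\alpha_i$, so that

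$$\alpha_i:=\bar\alpha_i-z_i/r_0\in\partial g(z_i).$$

Pick $x$ with $Dx=z$ and set $y=x+D^\top\alpha$. Then $x=x(1)$, and $(Dy)_i=0$ by (2). Nestedness forces $z_i=0$. Therefore

$$
\sum_{m\ne0}w_m\alpha_{i+m}\in B\quad\text{for all subgradients }\alpha_{i+m}\text{ of }g.\tag{5}
$$

Taking equal subgradients shows that $\operatorname{dom}\partial g^*\subseteq B=\{g^*=0\}$. The domain of $\partial g^*$ is dense in that of $g^*$ [17, Thm. 23.4]. Thus $g^*=\iota_B$, that is, $g=\sigma_B$.

Suppose some weights are negative, with total $-s<0$. Then (5) gives $(1+s)a-sa'\in B$ for all $a,a'\in B$. By iteration and convexity, $B$ contains the line through any two of its points. So $B$ is a subspace and $g=\iota_{B^\perp}$, the excluded case. This proves (i).

Inputs in the span of $B$ have solutions in that span, and $g$ ignores its orthogonal complement. That complement can be absorbed into the cone $K$. We therefore assume from now on that $B$ has nonempty interior.

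### 3.2 Localization

We next replace $B$ by its tangent cones. This step does not use nestedness, and we reuse it in Section 6.

At each position choose $p_i\in B$ whose normal cone is generated by a linearly independent set $C_i$. For interior points, $C_i$ is empty. Given a sequence $b$, offsets $q_{i\nu}$ and $t\in\mathbb R$, define the *local problem*

$$
v(t)=\arg\min_v\ \tfrac12v^\top Mv-b^\top v\quad\text{s.t.}\quad\nu\cdot v_i\le q_{i\nu}+t\,g(\nu)\ \ \ \forall i,\ \nu\in C_i,\tag{6}
$$

and let $\zeta(t)=b-Mv(t)$.

**Lemma 6.** *For every finite set of values of $t$, there are $y$ and $\varepsilon>0$ such that the following holds at each $\lambda=1+\varepsilon t>0$. Position $i$ is not fused if $\zeta_i(t)\ne0$, and it is fused if all its constraints in (6) are strict.*

*Proof.* By independence, a translation of $v$ removes the offsets and only changes $b$. So assume $q=0$, and choose $y$ with $Dy=Mp+\varepsilon b$.

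The dual of (1) minimizes $\frac12u^\top Mu-(Dy)^\top u$ over $u_i\in\lambda B$. Substituting $u=p+\varepsilon v$ gives the objective of (6), with the constraints

$$v_i\in tp_i+(t+1/\varepsilon)(B-p_i).$$

As $\varepsilon\downarrow0$ these convex sets increase, and their union is dense in the feasible set of (6). Hence the minimizers $v^\varepsilon$ tend to $v(t)$, and $z(\lambda)/\varepsilon=b-Mv^\varepsilon\to\zeta(t)$. This gives the first claim.

If the constraints at $i$ are strict, a fixed neighborhood of $v_i(t)$ lies in these sets for all small $\varepsilon$. Then $u_i$ is interior to $\lambda B$, so $z_i=0$. ∎

### 3.3 Iterated Projections

Call $H=\{u:\nu\cdot u=h\}$, with outer unit normal $\nu$, a *tangent hyperplane* if it is the only supporting hyperplane at some point of $B$. A closed convex set with nonempty interior is the intersection of the corresponding half-spaces [17, Thm. 18.8].

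Let $O$ be the set of points obtained from the origin by finitely many orthogonal projections onto tangent hyperplanes, as in Kaczmarz's method. We show that

$$O\subseteq B.\tag{7}$$

Suppose not. Then there are tangent hyperplanes $H_1,\dots,H_{s+1}$ such that projecting $o_0=0$ successively onto $H_1,\dots,H_s$ gives points $o_1,\dots,o_s$ with $\nu_{s+1}\cdot o_s>h_{s+1}$. We reproduce these projections at the widely separated positions $i_a=kR^a$, with $N=kR^{s+2}$ and $R$ a large integer.

Let $G=M^{-1}$ and $\pi(i,j)=G_{ij}/G_{jj}$. By (2), $\pi(i,j)$ is the probability that the random walk with step distribution $w$, started at $i$, visits $j$ before leaving $[N]$. The walk is symmetric, with steps of length at most $k$. We claim that

$$
\lim_{R\to\infty}\pi(i_a,i_c)=\begin{cases}1&c\le a\\0&c>a .\end{cases}\tag{8}
$$

For $c>a$, optional stopping bounds the probability by $(i_a+k)/i_c$. For $c<a$, it shows that the walk enters $(i_c-k,i_c]$ before exceeding $N$ with probability at least $1-i_a/N$. The entry point communicates with $i_c$, because $k$ divides $i_a-i_c$ and $w_k>0$. Both ends of $[N]$ recede from $i_c$ as $R$ grows. By recurrence, the walk then visits $i_c$ before leaving with probability tending to one. This proves (8).

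Now look for a sequence of the form

$$
\beta_i=\sum_{c\le s}\theta_c\,\pi(i,i_c)\,\nu_c\qquad\text{with}\qquad\nu_a\cdot\beta_{i_a}=h_a\ \ (a\le s).
$$

By (8), the equations for $\theta$ tend to the unit triangular system $\nu_a\cdot\sum_{c\le a}\theta_c\nu_c=h_a$. The partial sums in that system are exactly the points $o_a$. For large $R$, therefore, $\beta$ exists, is unique, and satisfies

$$\nu_{s+1}\cdot\beta_{i_{s+1}}>h_{s+1}.$$

Note that $M\beta$ is a multiple of $\nu_a$ at position $i_a$ for $a\le s$, and is zero elsewhere.

Consider (6) with zero offsets, $C_{i_a}=\{\nu_a\}$ for $a\le s+1$, and no other constraints. Set $b_{i_a}=\nu_a$ for $a\le s$, and $b_i=0$ elsewhere. At $t=0$ the solution is $v=0$, and the first $s$ multipliers equal one.

For small $t<0$, the point $t\beta$ satisfies the optimality conditions, and the last constraint is strict. For small $t>0$, the first $s$ multipliers remain positive by continuity, so their constraints are tight. If $\zeta_{i_{s+1}}$ vanished, uniqueness would give $v=t\beta$, which is infeasible. By Lemma 6, position $i_{s+1}$ is fused at some $\lambda<1$ and is not fused at some $\lambda>1$. This contradiction proves (7).

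### 3.4 From Projections to Angles

Let $V$ be the span of $O$. It is also the affine hull of $O$, since $0\in O$.

Suppose the normal $\nu$ of a tangent hyperplane $H$ is not in $V$. Projection onto $H$ maps $O$ into $O$ and moves points along $\nu$, so it fixes $O$. Hence $V\subseteq H$, which means $h=0$ and $\nu\perp V$. It follows that $B=P\times Q$, where $P\subseteq V$ is cut out by the tangent hyperplanes with normals in $V$, and $Q\subseteq V^\perp$ is a closed convex cone.

Suppose two distinct normals $\nu,\nu'\in V$ have $\nu\cdot\nu'>0$. Take $o\in O\cap H$, and let $o'$ be its projection onto $H'$. By (7),

$$
h\ \ge\ \nu\cdot o'=h+(h'-\nu'\cdot o)(\nu\cdot\nu')\qquad\text{and}\qquad h'-\nu'\cdot o\ge0 .
$$

Thus $o\in H'$. So the projection of $O$ onto $H$ lies in $H'$. Passing to affine hulls gives $H\cap V\subseteq H'$. This forces $\nu'=\pm\nu$, a contradiction.

The normals in $V$ are therefore at mutual distance at least $\sqrt2$, and so are finite in number. Hence $P$ is a non-obtuse polyhedron, and (ii) holds with $K$ the polar cone of $Q$. This completes the proof of Theorem 1.

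## 4 Derived Classifications

**Filters.** Condition (i) holds for first differences. It also holds for the deviation from a trailing average, $\ell=(1,-\frac1k,\dots,-\frac1k)$, where $r_m=-m/k^2$ for $1\le m\le k$. Finite differences of order two or more have $r_2>0$, so no nontrivial convex penalty makes them nested. In the rest of this section we assume (i).

**Scalars.** For $d=1$, the nested penalties are $c_+[z]_++c_-[-z]_+$ with $c_\pm\in[0,\infty]$. This is exactly the family used in [1] to join the fused lasso with isotonic regression. Barriers of finite positive width and Huber penalties are not nested.

**Norms.** The facet normals of a symmetric polytope come in opposite pairs, so nonpositive inner products between different pairs must be zero. A norm is therefore nested if and only if it equals $\sum_jc_j|e_j\cdot z|$ for an orthonormal basis $\{e_j\}$. For $d\ge2$, the nested $\ell_p$ norms are $\ell_1$ and, in the plane only, $\ell_\infty$.

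**Asymmetric penalties.** A non-obtuse polytope is an orthogonal product of non-obtuse simplices [18]. Thus every finite nested penalty that is positive away from the origin is a sum of simplex penalties on orthogonal subspaces. Coupling coordinates requires giving up the symmetry $g(z)=g(-z)$.

**Gradient flow.** Let $g$ be finite and positive away from the origin. Then *the path equals the gradient flow of $\sum_ig((Dx)_i)$ for all inputs if and only if $(\ell,g)$ is nested.* In the nested case, Section 2 gives $\dot x=-D^\top\beta$ with $\beta_i\in\partial g(z_i)$, which is the flow.

Conversely, if the path is the flow, the solution maps form a semigroup. It then suffices to show that ties persist. Let $(Dx)_i=0$, and let $x'=x-sD^\top\alpha'$ be the solution for input $x$ at parameter $s$. Choose subgradients $\alpha$ at $Dx$ with $\alpha_i=0$. The input $x+\lambda D^\top\alpha$ has solution $x$ at $\lambda$, hence solution $x'$ at $\lambda+s$. Since $D^\top$ is injective,

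$$\frac{s\,\alpha_i'}{\lambda+s}\in\partial g((Dx')_i).$$

Letting $\lambda\to\infty$ shows that $(Dx')_i$ minimizes $g$, so it is zero.

## 5 Following the Path in Nearly Linear Time

In the scalar fused lasso, a fusion changes the speeds of only the two adjacent jumps, so a priority queue finds the next knot. For a simplex penalty, one removal can change the rates $\kappa_{ij}$ along the whole sequence. We avoid recomputing them by using their common sign: in a sum of rates, nothing cancels.

Our schedule borrows the greedy balancing of Tijdeman [19] and the idea of tracking monotone counters up to a constant factor, as in [20].

### 5.1 Retiring Small Multipliers

Fix $\delta>0$ and run the procedure of Section 2 with one change. At any time we may *retire* a multiplier with $\mu_{ij}\le\delta$, by removing $j$ from $J_i$ and subtracting $\mu_{ij}\nu_j$ from $b_i$. This preserves (3).

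Let $\rho_{ij}$ be the value at retirement, or zero if the multiplier is never retired. Let $\tilde b$ be the final value of $b$. Multipliers never increase, so $\mu_{ij}(\lambda)-\rho_{ij}\ge0$ before retirement. These shifted multipliers and the same $u(\lambda)$ satisfy (3) for the fixed input $\tilde b$, at every $\lambda$. We are thus following the exact path of

$$\tilde y=y+D^\top M^{-1}(\tilde b-Dy).$$

To bound the perturbation, note that

$$v^\top Mv=\sum_{m\ge1}|r_m|\sum_{i\in\mathbb Z}\|v_{i+m}-v_i\|^2\ \ge\ |r_k|\,\|v\|^2/N^2 .$$

Hence $\|\tilde y-y\|=O(N^{3/2}\delta)$, which is at most $\epsilon$ for a suitable $\delta=\Theta(\epsilon N^{-3/2})$. Proximal maps are nonexpansive, so the two paths are within $\epsilon$ at every $\lambda$.

The output consists of $\tilde y$, the initial supports, and the retirement times. These determine the supports at any $\lambda$, and one banded solve recovers the solution.

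### 5.2 Scheduling Inspections

To *inspect* position $i$ is to retire its multipliers that are at most $\delta$ and record the current values $\hat\mu_{ij}$ of the others. We initialize by doing this at every position. These initial inspections are not counted below.

Define the *load* of a position by

$$
W_i(\lambda)=\int_0^\lambda\sum_{j\in J_i}\frac{\kappa_{ij}}{\hat\mu_{ij}}\;d\lambda' .
$$

The load is nondecreasing by Lemma 5. Its increase since the last inspection is $\sum_j(1-\mu_{ij}/\hat\mu_{ij})$.

Arrange the positions as the leaves of a balanced binary tree of height $T=\lceil\log_2N\rceil$, and let $C=2(T+2)$. The *deficit* of a node is $C$ times the total load of its leaves, minus the number of inspections of those leaves. The algorithm repeats three steps.

1. Increase $\lambda$ until the deficit of the root equals $1$. If its load is not increasing, then $\kappa=0$ and the path is constant from here on, so stop.
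2. Descend from the root, always moving to a child with the larger deficit.
3. Inspect the leaf that is reached.

We first show that no multiplier crosses zero unnoticed. Deficits are additive, so every node on the descent has a positive deficit. An inspection lowers these deficits by one, and deficits never decrease otherwise. Hence all deficits always exceed $-1$.

The deficit of a leaf is that of the root minus those of at most $T$ siblings along its path. It is therefore at most $T+1$. Between inspections, the load of a position thus grows by at most $(T+2)/C=\frac12$. Every unretired multiplier satisfies

$$
\delta/2<\hat\mu_{ij}/2\le\mu_{ij}\le\hat\mu_{ij}.
$$

We next count inspections. Let $U=O(\|y\|)$ bound the initial multipliers. Since $\kappa_{ij}/\hat\mu_{ij}\le-\dot\mu_{ij}/\mu_{ij}$, each multiplier that survives initialization contributes at most $\log(2U/\delta)$ to the total load. The deficit of the root is nonnegative, so the number of inspections is at most $C\,dN\log(2+2U/\delta)$.

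Appendix A implements one iteration in $O(\log N)$ operations. This proves Theorem 2(b).

## 6 The $\infty$-Norm Penalty

We now prove Theorem 3. Padding with zero coordinates reduces to $d=3$, where $B$ is the octahedron. Let $e=(0,0,1)$ and $a_j=(1,(-1)^j,0)$. The vectors $e,a_j,a_{j+1}$ are orthogonal, and $\|a_j\|^2=2$. The vectors $a_j\pm e$ are the normals of two facets that share an edge, and $g(a_j\pm e)=1$.

Let $s=\lfloor(n-6)/4\rfloor$. We build a local problem (6) with $b=0$ and the following constraints. For now, some are imposed as equalities, with multipliers of either sign.

| Position | Range | Normals | Type | Offset | Multiplier |
|---|---|---|---|---|---|
| $4j-3$ | $1\le j\le s+2$ | $a_j\pm e$ | equalities | $0$ | unnamed |
| $4j-2$ | $1\le j\le s$ | $a_{j-1}+e$ | equality | $q_j$ | $\gamma_j$ |
| $4j-1$ | $1\le j\le s$ | $a_j+e$ | inequality | $0$ | $\mu_j^+$ |
| $4j$ | $1\le j\le s$ | $a_j-e$ | inequality | $0$ | $\mu_j^-$ |

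The first row fixes $e\cdot v=0$ and $a_j\cdot v=t$. The equation $Mv=-\zeta$ then breaks into scalar Dirichlet problems. The coordinate $e\cdot v$ solves one on $[4j-3,4j+1]$, and $a_j\cdot v$ solves one on $[4j-3,4j+5]$. At the left end, $a_0\cdot v$ solves one on $[0,5]$, with boundary values $0$ and $t$.

The Green's function of an interval of length $L$ is $i(L-i')/L$ for $i\le i'$. Substituting it, and setting $\gamma_{s+1}=0$, the slacks of the two inequalities are

$$
\begin{aligned}
\eta_j^+&=\ \ \ \tfrac12\gamma_j+4\mu_j^++2\mu_j^-+\tfrac32\gamma_{j+1},\\
\eta_j^-&=-\tfrac14\gamma_j+2\mu_j^++\tfrac92\mu_j^-+\tfrac94\gamma_{j+1}.
\end{aligned}
$$

In particular,

$$\eta_j^++2\eta_j^-=8\mu_j^++11\mu_j^-+6\gamma_{j+1}.\tag{9}$$

The equalities in the second row read

$$
0=q_j+\tfrac32\mu_{j-1}^++\tfrac94\mu_{j-1}^-+\tfrac92\gamma_j+\tfrac12\mu_j^+-\tfrac14\mu_j^-\qquad(j\ge2),\tag{10}
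$$

$$
0=q_1+\tfrac35t+\tfrac{63}{20}\gamma_1+\tfrac12\mu_1^+-\tfrac14\mu_1^-.\tag{11}
$$

For every $\tau\in\{+,-\}^s$ we construct a solution with $\mu_j^{-\tau_j}=0$ and $\eta_j^{\tau_j}=0$. We work backward in $j$, treating all $\tau$ simultaneously.

Start with $\mu_s^{\tau_s}=1$. Once $\mu_j^\pm$ and $\gamma_{j+1}$ are known, the equation $\eta_j^{\tau_j}=0$ determines $\gamma_j$. For $j\ge2$, equation (10) then determines $\mu_{j-1}^{\tau_{j-1}}$. There are finitely many $\tau$, so one sufficiently negative $q_j$ ensures $\mu_{j-1}^{\tau_{j-1}}>|\gamma_j|$ for all of them. By (9), every remaining slack $\eta_j^{-\tau_j}$ is positive. Finally, set $q_1=0$ and solve (11) for $t=t_\tau$.

Now add to $b$ a large positive multiple of the normal of each equality, at its position. The sequences $v$ are unchanged, and the multipliers of the equalities become positive for all $\tau$. We thus have solutions of one problem of the form (6) at the values $t_\tau$.

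By Lemma 6, a single input realizes all of them. At the value of $\lambda$ belonging to $\tau$, exactly one of the positions $4j-1$ and $4j$ is a change point, and $\tau_j$ determines which. This gives $2^s$ different segmentations.

## 7 Concluding Remarks

We have established the following.

- For filters that annihilate constants, nestedness is decided by the angles between shifts of the filter and between facet normals of $\partial g(0)$.
- Every nested norm is separable. Simplex penalties are the basic nested penalties that couple coordinates.
- The paths of simplex penalties have linear size and can be followed to high accuracy in nearly linear time. The $\ell_\infty$ path can be exponentially long.

Sections 2 and 5 extend to position-dependent penalties $c_i\,g$ with $c_i\geq 0$ and $c_i\ge\sum_{m\ne0}w_mc_{i+m}$, since $\bar\beta_i$ then lies in $c_iP$. For first differences this includes the concave weights $\sqrt{i(n-i)/n}$ recommended in [11].

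Two questions remain open. One is whether the dependence on $\epsilon$ in Theorem 2(b) can be removed. The other is the classification for filters that do not annihilate constants.

## A Maintaining Loads with a Tree of Affine Maps

Between inspections, $u$ and $\mu$ are determined by the equations

$$
(Mu)_i+\sum_{j\in J_i}\mu_{ij}\nu_j=b_i,\qquad\nu_j\cdot u_i=\lambda h_j\ \ (j\in J_i).\tag{12}
$$

Each node of the tree is an interval $I$ of positions. Its *parameters* are $\lambda$ and the values of $u$ at the at most $2k$ positions outside $I$ that lie within distance $k$ of it. Since $M_{II}\succ0$ and the supports are independent, the equations (12) for $i\in I$ have a unique solution, which is affine in the parameters.

The node stores its number of inspections and two affine maps of its parameters. One gives $u$ at the first and last $\min(k,|I|)$ positions of $I$. The other gives the total load of $I$, which is affine in the multipliers by Section 5.2.

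To combine two children, solve for the values of $u$ within distance $k$ of their common boundary. This is a linear system of size $O(kd)$. It is nonsingular, because its solutions correspond one-to-one to those of (12) on the parent. A node is therefore computed from its children in $O(1)$ operations, and the whole tree in $O(N)$. The same elimination performs the banded solves of Sections 2 and 5.1.

The only parameter of the root is $\lambda$, so Step 1 solves one scalar linear equation. In Step 2, the parameters of a node determine those of its children, and hence their deficits. Step 3 changes the data of one leaf, after which we recompute its ancestors. An iteration thus takes $O(\log N)$ operations.
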